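\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}

\def\R{\mathbb{R}}
\def\cZ{\mathcal{Z}}
\def\cW{\mathcal{W}}
\def\cB{\mathcal{B}}
\def\cX{\mathcal{X}}
\def\cU{\mathcal{U}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cN{\mathcal{N}}
\def\cS{\mathcal{S}}
\def\eps{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\circled}[1]{\textcircled{\scriptsize #1}}

\title{Training Linear Networks of Any Width:\\
Sharp Non-Local Rates and Global Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
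\maketitle

\begin{abstract}
How long does gradient flow need to train a deep linear network? For whitened data and balanced weights, Eftekhari (2020) and Chen, Lin and Zhang (2022) obtained non-local answers when some layer has a single neuron, and left the other architectures open. This paper treats all widths. We first give an explicit stable set that places no restriction on the scale of the weights, together with an explicit convergence bound on it. We then dispense with the stable set. For every target and every depth $N\ge3$, the probability that a random balanced initialization is still untrained at time $t$ decays at least like a power of $t$, apart from a known determinant obstruction for square networks. If the target has a spectral gap, accuracy $\eps$ is reached with probability $1-\delta$ in time $\mathrm{poly}(1/\delta)+\lambda^{-1}\log(1/\eps)$, with an explicit $\lambda$ that is optimal in general. For targets of fixed rank the bound is polynomial in the dimension, and a version of it holds for gradient descent.
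\end{abstract}

\section{Introduction and Overview}\label{sec:intro}

Let the columns of $X\in\R^{d_x\times m}$ be training inputs and let the columns of $Y\in\R^{d_y\times m}$ be their labels. Throughout, the inputs are whitened, $XX^\top=mI$, and $Z:=YX^\top/m$ is called the target. A linear network of depth $N\ge2$ and widths $d_0=d_x,d_1,\dots,d_N=d_y$ has the parameter $\theta=(W_1,\dots,W_N)$, where $W_j\in\R^{d_j\times d_{j-1}}$, and computes $W=W_N\cdots W_1$. Up to an additive constant, its training error $\frac1{2m}\|Y-WX\|^2$ equals
\[
L(\theta)=\tfrac12\|Z-W\|^2 .
\]
All norms without a subscript are Euclidean or Frobenius norms. We study gradient flow from a \emph{balanced} initialization:
\begin{equation}\label{eq:flow}
\dot\theta=-\nabla L(\theta),\qquad W_{j+1}^\top W_{j+1}=W_jW_j^\top\ \text{ at }t=0\quad(1\le j<N).
\end{equation}
Let $z_1\ge z_2\ge\cdots$ be the singular values of $Z$, continued by zeros, and let $Z_k$ be a best approximation of $Z$ of rank at most $k$. Put
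\[
r:=\min_j d_j,\qquad \ell:=L-\tfrac12\|Z-Z_r\|^2,\qquad \Delta:=z_r-z_{r+1},\qquad \lambda:=z_r^{1-2/N}\Delta .
\]
Thus $\ell=L-\min L$ is the excess loss.

For $r=1$, Eftekhari~\cite{E} proved convergence from almost every point of a stable set (his Theorem~3.8) and a rate of convergence when $z_2/z_1$ is small (his Theorem~4.4). Our time variable is $m$ times his. He posed the case $r>1$ as an open problem, and so did Chen, Lin and Zhang~\cite{CLZ} after completing the picture for $r=1$. We keep their assumptions of whitened data and balanced weights, and allow every $r$. The results are as follows.

\begin{itemize}[leftmargin=*]
\item Section~\ref{sec:landscape} gives two quantitative facts about the landscape. One concerns the alignment of $W$ with $Z$. The other bounds the negative curvature of $L$ near its non-strict saddles.

\item Theorem~\ref{thm:stable} in Section~\ref{sec:cvg} identifies a stable set for every $r$. It is defined by the singular vectors of $W$ alone. From every one of its points, $W(t)$ tends to $Z_r$ like $e^{-\lambda t}$, with explicit constants and for any $\Delta>0$. The threshold defining the set and the exponent $\lambda$ are optimal when $r<\min(d_x,d_y)$.

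\item Theorem~\ref{thm:main} in Section~\ref{sec:rate} is the main result. It bounds the training time from a random balanced initialization, which need not be small or correlated with $Z$. For every target, the tail of the training time decays at least polynomially. When $\Delta>0$, accuracy $\eps$ is reached with probability $1-\delta$ by the time
\[
C\delta^{-b}+\lambda^{-1}\log(1/\eps).
\]
The constants $C$ and $b$ are not explicit. Corollary~\ref{cor:dim} controls their dependence on $d_x,d_y$ for targets of fixed rank, and Corollary~\ref{cor:gd} treats gradient descent.
\end{itemize}

\section{Landscape of Linear Networks}\label{sec:landscape}

The critical points of $L$ are well understood, and for $N\ge3$ they include non-strict saddles, see~\cite{BRTW,AMG}. To bound a training time we need inequalities that also hold away from these points.

Every balanced $\theta$ can be written as
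\begin{equation}\label{eq:svd}
W_j=Q_j\diag(\sigma)\,Q_{j-1}^\top,\qquad Q_j\in\R^{d_j\times r},\quad Q_j^\top Q_j=I,\quad \sigma\in[0,\infty)^r,
\end{equation}
see~\cite{ACH}. Then $W$ has the singular values $s_i=\sigma_i^N$, and its singular vectors $u_i,v_i$ are the columns of $U:=Q_N$ and $V:=Q_0$. Unless stated otherwise, $s_1\ge s_2\ge\cdots$, and $s_i=\sigma_i=0$ for $i>r$. Restricting each hidden layer to the range of $Q_j$ gives a linear subspace of parameters that is invariant under gradient flow and gradient descent. \emph{We therefore assume, without loss of generality, that all hidden widths equal $r$.}

Introduce the symmetric matrices and unit vectors
\[
\cZ=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\qquad
\cW=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix},\qquad
y_i=\frac1{\sqrt2}\begin{pmatrix}u_i\\v_i\end{pmatrix}.
\]
For $k\le r$, let $\Pi_k$ be the orthogonal projection onto the span of $y_1,\dots,y_k$. Put $g_i=u_i^\top Zv_i$ and
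\begin{align*}
F_k&=g_1+\dots+g_k, & D_k&=z_1+\dots+z_k-F_k, & R_k&=\|(I-\Pi_k)\cZ\Pi_k\|,\\
H_k&=(y_i^\top\cZ y_j)_{i,j\le k}, & S_k&=\diag(s_1,\dots,s_k), &
\ell_k&=\tfrac12\textstyle\sum_{i\le k}(z_i^2-2s_ig_i+s_i^2).
\end{align*}
We call $F_k=\tr(\cZ\Pi_k)$ the \emph{alignment}. The number $\ell_k\ge0$ is the loss of the rank-$k$ truncation of $W$ minus the loss of $Z_k$, so $\ell_r=\ell$. These quantities make sense for any $W$ of rank at most $r$ with a chosen SVD. Let $\Lambda_k$ be the finite set of sums of $k$ eigenvalues of $\cZ$ with distinct indices.

Part (i) of the next lemma is the Temple--Kato inequality~\cite{Kato}, applied in an exterior power. The proof is in Appendix~\ref{app:align}.

\begin{lem}[Alignment]\label{lem:align}
Let $\rank W\le r$ and $k\le r$.
\begin{enumerate}[label=\emph{(\roman*)}]
\item $\min\Lambda_k\le F_k\le\max\Lambda_k=z_1+\dots+z_k$ and $\dist(F_k,\Lambda_k)\le R_k$. If an open interval $(a,b)$ contains no point of $\Lambda_k$, then $R_k^2\ge(b-F_k)(F_k-a)$.
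\item $2\ell_k\le\|H_k-S_k\|^2+2z_1D_k$.
\item If $\Delta>0$, then $\|W-Z_r\|^2\le2z_r\ell/\Delta$. If also $\ell\le z_r\Delta/8$, then $s_r\ge z_r/2$ and $D_r\le\Delta/4$.
\end{enumerate}
\end{lem}

We turn to curvature. At a balanced non-strict saddle, the network has fitted some leading singular triples of $Z$ and its remaining weights vanish. The following weight measures proximity to such points.

\begin{defn}[Split points]\label{def:split}
Let $N\ge3$ and $0\le k<\min(r,\rank Z)$. A point $\bar\theta$ is $k$-split with remainder $\theta'=(W_1',\dots,W_N')$ if, in suitable orthonormal bases of the $N+1$ layers,
\[
Z=\Sigma^N\oplus Z',\qquad \bar W_j=\Sigma\oplus W_j'\quad(1\le j\le N),\qquad \Sigma:=\diag(z_1,\dots,z_k)^{1/N}.
\]
For $Z\neq0$, set $w(\theta):=\inf\{\|\theta-\bar\theta\|+\|\theta'\|^{N-2}\}$, where the infimum is over all $k$ and all $k$-split $\bar\theta$.
\end{defn}

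The function $w$ is $1$-Lipschitz, and the choice $k=0$ gives $w(\theta)\le\|\theta\|^{N-2}$. From a $k$-split point, gradient flow fixes the block $\Sigma$ and moves $\theta'$ by the gradient flow of the \emph{deflated problem}, which has target $Z'$ and width $r-k$. The next lemma is proved in Appendix~\ref{app:hess}.

\begin{lem}[Negative curvature]\label{lem:hess}
Let $N\ge3$ and $Z\ne0$. On every bounded set of parameters, balanced or not, $\nabla^2L(\theta)\succeq-Cw(\theta)I$ for some constant $C$.
\end{lem}

\section{Convergence of Gradient Flow}\label{sec:cvg}

Bah et al.~\cite{BRTW} showed that gradient flow converges, and that its limit is almost surely optimal among matrices of its own rank. That rank is not determined. Arora et al.~\cite{ACGH} proved a linear rate when the initial loss is below the loss of every rank-deficient matrix, which rules out $r<\min(d_x,d_y)$. The stable sets of~\cite{E,CLZ} need no such condition on the loss, but they require $r=1$.

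We use three known facts about the flow~\eqref{eq:flow}. First, it stays balanced. If the $u_i$ and $v_j$ are completed to orthonormal bases, then~\cite[Theorem~1]{ACH}
\begin{equation}\label{eq:induced}
u_i^\top\dot Wv_j=\kappa(\sigma_i,\sigma_j)\,u_i^\top(Z-W)v_j,\qquad \kappa(a,b):=\sum_{l=0}^{N-1}a^{2l}b^{2(N-1-l)}.
\end{equation}
Second, the rank of $W(t)$ is constant~\cite[Proposition~12]{BRTW}. Third, $W(t)$ has an unordered analytic SVD, along which~\cite[Lemma~1 and Theorem~3]{ACHL}
\begin{equation}\label{eq:sing}
\dot s_i=Ns_i^{2-2/N}(g_i-s_i),\qquad\text{that is,}\qquad \dot\sigma_i=\sigma_i^{N-1}(g_i-s_i).
\end{equation}
The ordered singular values satisfy~\eqref{eq:sing} except at isolated times.

For $r=1$, the alignment is known to be nondecreasing~\cite{CLZ}, and a weighted misalignment of square networks is monotone by~\cite{Luo}. The next lemma, proved in Appendix~\ref{app:mono}, shows that every $F_k$ increases, at a rate that can be compared with Brockett's double bracket flow~\cite{Br}.

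\begin{lem}[Monotonicity]\label{lem:mono}
Along the flow~\eqref{eq:flow}, whenever $s_k>s_{k+1}$,
\begin{equation}\label{eq:mono}
\dot F_k\ge2\sigma_k^{N-2}R_k^2,\qquad \dot\ell_k\le-N\sigma_k^{2N-2}\|H_k-S_k\|^2 .
\end{equation}
Moreover, if $\theta(0)\neq0$, then
\begin{equation}\label{eq:down}
s_1(t)\le z_1+\big(\sigma_1(0)^{2-2N}+(2N-2)t\big)^{-N/(2N-2)}\qquad(t\ge0).
\end{equation}
\end{lem}

Suppose that $\Delta>0$. Lemmas~\ref{lem:align} and~\ref{lem:mono} give a logistic inequality for $D_r$, which leads to the set
\[
\cS:=\big\{\theta\text{ balanced}:\ \rank W=r,\ \ \tr(U^\top ZV)>z_1+\dots+z_{r-1}+z_{r+1}\big\}.
\]
The inequality in this definition says that $D_r<\Delta$. To an initialization in $\cS$ we attach the positive numbers
\[
p:=1-D_r(0)/\Delta,\qquad g_*:=z_r-D_r(0),\qquad s_*:=\min(s_r(0),g_*),
\]
and the delay
\[
T_0:=\frac1{g_*}\Big(\Psi(s_*)+\frac{\log(1/p)}{2z_r^{1-2/N}}\Big),\qquad\text{where}\quad \Psi(s):=\frac1N\int_s^{z_r}x^{-2+2/N}\,dx .
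\]

\begin{thm}[Stable set and rate]\label{thm:stable}
Let $N\ge2$ and $\Delta>0$. The set $\cS$ is forward invariant. From every initialization in $\cS$, and for all $t\ge t_1:=z_1^{-2+2/N}/(2N-2)$,
\begin{equation}\label{eq:rate}
\|W(t)-Z_r\|\le5z_1\sqrt{\frac{rz_r}{\Delta p^{3}}}\;\Big(\frac{z_r}{s_*}\Big)^{2/N}e^{-\lambda(t-T_0)} .
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:stable}. We add three remarks.

\circled{1} The bound involves neither $d_x,d_y$ nor an upper bound on the initial weights. An arbitrarily large initial loss costs only the time $t_1$, which is of order $1/N$.

\circled{2} For $r=1$, the hypotheses of~\cite[Theorem~4.4]{E} force $u_1^\top Z_1v_1>4z_2$, so the initialization lies in $\cS$. They also force $z_2/z_1<1/(2N)$, whereas any positive gap suffices here.

\circled{3} The theorem is sharp when $r<\min(d_x,d_y)$. Take $Z$ diagonal and $W=Z_{r-1}+suv^\top$, where $u$ and $v$ both have the coordinates $\cos\phi\,e_r+\sin\phi\,e_{r+1}$. By~\eqref{eq:induced}, this form is preserved, with $D_r=\Delta\sin^2\phi$ and
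\[
\dot\phi=-s^{1-2/N}\Delta\sin\phi\cos\phi,\qquad \dot s=Ns^{2-2/N}(z_r-D_r-s).
\]
For $\phi=\pi/2$ we have $D_r=\Delta$ and no convergence to $Z_r$. For $0<\phi<\pi/2$ the error is $e^{-(\lambda+o(1))t}$. For $\phi=0$ and $s(0)<z_r/2$, reaching $s=z_r/2$ takes time at least $T_0-\Psi(z_r/2)/z_r$. In particular, depth improves the worst-case nearby rate when $z_r>1$ and worsens it when $z_r<1$. This trade-off was asked about in~\cite{E}.

\section{Convergence Rate from Random Initialization}\label{sec:rate}

A random initialization rarely lies in $\cS$. Almost sure avoidance of saddles would not tell us when the flow gets there, and even chains of strict saddles can be very slow~\cite{DJ}.

The global time bounds that we know in the literature concern special cases. These include two layers (see~\cite{ZP} for a recent result), very wide networks in the lazy regime~\cite{DH}, scalar outputs~\cite{EC}, and $r=1$~\cite{CLZ}. Closest to this section is the work of Luo et al.~\cite{Luo}. They obtain a time polynomial in $1/\delta$ and in the dimension for square networks with $N=4$, a small initialization, and a target whose singular values all coincide. We allow every depth $N\geq3$, all widths, every target, and any scale.

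Let $\mu$ be the product of the uniform probability measures on the frames $U,V$ in~\eqref{eq:svd} and Lebesgue measure on the unordered vector $\sigma\in(0,\infty)^r$.

\begin{assumption}\label{ass}
The depth is $N\ge3$ and the initialization is balanced. For some $B\ge1$, the triple $(U,\sigma,V)$ has a density at most $B$ with respect to $\mu$, and $\mathbb E\|\sigma\|\le B$. If $r=d_x=d_y$, then $\det(Z^\top W(0))\ge0$ almost surely.
\end{assumption}

For example, one may take the rank-$r$ truncated SVD of a Gaussian matrix of any variance and spread it over the layers as in~\cite{ACGH}, conditioning on the sign in the square case. The sign condition is a known obstruction, see for instance~\cite{Luo}. A negative determinant stays negative because the rank is constant, and then $\|W(t)-Z\|\ge z_r$ for all $t$.

The main difficulty comes from the non-strict saddles of positive rank. During a stay of length $t$ near one of them, volume can contract like $e^{-ct}$. A density bound therefore says almost nothing about the next saddle. We show that this contraction takes place, up to a small error, transversally to the split points, and we then use induction on $r$. Deflation was suggested as a route to $r>1$ in~\cite{E}.

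Until Theorem~\ref{thm:main}, assume that $N\ge3$ and $Z\ne0$. Let $\cB$ be the set of balanced parameters, subject to $\det(Z^\top W)\ge0$ if $r=d_x=d_y$. It is a closed, forward invariant, semialgebraic cone. By~\eqref{eq:svd}, its dimension is at most
\[
n:=r(d_x+d_y-r)+(N-1)r(r-1)/2 .
\]
We have $\frac{d}{dt}\|\theta\|^2=2N\langle Z-W,W\rangle$. In view of this and~\eqref{eq:down}, we can fix $\rho_0\ge1$ such that, on $\cB$, the norm $\|\theta\|$ strictly decreases when $\|\theta\|\ge\rho_0$, and $\|\theta(1)\|\le\rho_0$ always holds. Put $\cB_0=\{\theta\in\cB:\|\theta\|\le\rho_0\}$.

We resolve the saddle at the origin by a blow-up. This device is used for saddle avoidance in~\cite{AHW}, and a related rescaling appears in~\cite{Jac}. Write $\theta=\rho\omega$ with $\|\omega\|=1$, and change time by $d\tau=\rho^{N-2}dt$. With $f_1(\theta)=\langle Z,W\rangle$ and $f_2(\theta)=\frac12\|W\|^2$, the flow becomes
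\begin{equation}\label{eq:blow}
\frac{d\rho}{d\tau}=N\rho\big(f_1(\omega)-2\rho^Nf_2(\omega)\big),\qquad
\frac{d\omega}{d\tau}=\nabla_{\mathbb S}f_1(\omega)-\rho^N\nabla_{\mathbb S}f_2(\omega),
\end{equation}
where $\nabla_{\mathbb S}$ is the gradient on the unit sphere. In the coordinate $x=(1+\rho)\omega$, this is a smooth vector field near the compact set
\[
\cX:=\{(1+\rho)\omega:\ 0\le\rho\le\rho_0,\ \omega\in\cB,\ \|\omega\|=1\}.
\]
Its flow $\Phi_\tau$ maps $\cX$ into itself for $\tau\ge0$. The map $x\mapsto\theta$ is Lipschitz from $\cX$ onto $\cB_0$, and locally bi-Lipschitz where $\rho>0$. Monotonicity of all the alignments $F_1,\dots,F_r$ gives the following, see Appendix~\ref{app:length}.

\begin{lem}[Bounded length]\label{lem:length}
The forward orbits of $\Phi$ in $\cX$ have uniformly bounded length.
\end{lem}

The induction has to track sensitivity to perturbations as well as time. Let $T_\eps(\theta)\in[0,\infty]$ be the first time at which the flow from $\theta$ has $\ell\le\eps$, and define the \emph{cost}
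\[
J_\eps(\theta):=\log\big(1+T_\eps(\theta)\big)+\int_0^{T_\eps(\theta)}w(\theta(t))\,dt .
\]
We also regard $J_\eps$ as a function of $x\in\cX$. The principle that integrated negative curvature controls the stability of gradient flow is taken from Elkabetz and Cohen~\cite{EC}. With Lemma~\ref{lem:hess} it has the following form, proved in Appendix~\ref{app:shadow}.

\begin{lem}[Shadowing]\label{lem:shadow}
For every ball in parameter space there is a constant $K$ with the following property. Let $\beta\ge1$, and let $\bar\theta$ be a gradient flow trajectory in that ball with $\log(1+T)+\int_0^Tw(\bar\theta)\,dt\le\beta$. Let $\theta$ be a locally Lipschitz curve with $\|\theta(0)-\bar\theta(0)\|\le e^{-K\beta}$. Suppose that $\|\dot\theta+\nabla L(\theta)\|\le e^{-K\beta}$ almost everywhere, for as long as $\|\theta-\bar\theta\|\le1$. Then $\|\theta-\bar\theta\|\le e^{-\beta}$ on $[0,T]$.
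\end{lem}

Since $\cB$ is singular, we measure its subsets by covering numbers. Let $\cN(E,\eta)$ be the least number of balls of radius $\eta$ that cover $E$.

\begin{defn}[Thin families]
A family $(E_\beta)_{\beta\ge1}$ of subsets of $\cX$, or of $\cB_0$, is thin if there are $C,c>0$ such that $\eta^n\cN(E_\beta,\eta)\le Ce^{-c\beta}$ for all $\beta\ge1$ and all $0<\eta\le e^{-C\beta}$.
\end{defn}

The next lemma says that a long stay in one place is rarely followed by a large cost. It is proved in Appendix~\ref{app:local}.

\begin{lem}[Local estimate]\label{lem:local}
Fix $\eps>0$. Suppose that Proposition~\ref{prop:thin} below holds for all problems with a smaller $r$. Then every point of $\cX$ has a relatively open neighborhood $\cU$ such that the following sets form a thin family:
\[
E_\beta(\cU):=\{x:\ \Phi_\tau x\in\cU\text{ for }0\le\tau\le\beta,\ \text{ and }J_\eps(\Phi_\beta x)>\beta\}.
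\]
\end{lem}

By Lemma~\ref{lem:length}, every orbit consists of boundedly many pieces, each inside one such neighborhood. Appendix~\ref{app:thin} combines the local estimates along these pieces.

\begin{prop}[Large cost is rare]\label{prop:thin}
For every $\eps>0$, the sets $\{\theta\in\cB_0:J_\eps(\theta)>\beta\}$ form a thin family.
\end{prop}

Passing from covering numbers to probabilities gives the main result, see Appendix~\ref{app:main}.

\begin{thm}[Global complexity]\label{thm:main}
Let the target and the widths be arbitrary, and let Assumption~\ref{ass} hold.
\begin{enumerate}[label=\emph{(\alph*)}]
\item For every $\eps>0$ there are $C,a>0$, depending only on $Z,N,r,\eps$, such that
\[
\mathbb P\big(\ell(\theta(t))>\eps\big)\le CB\,t^{-a}\qquad\text{for all }t>0 .
\]
\item If $\Delta>0$, there are $C,b>0$, depending only on $Z,N,r$, with the following property. For every $\delta\in(0,1)$, with probability at least $1-\delta$, and simultaneously for all $\eps\in(0,1)$,
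\[
\|W(t)-Z_r\|\le\eps\qquad\text{for all }\ t\ge C(B/\delta)^b+\lambda^{-1}\log(1/\eps).
\]
\end{enumerate}
\end{thm}

The following two consequences are proved in Appendix~\ref{app:cor}.

\begin{cor}[Dimension dependence]\label{cor:dim}
Let $\rank Z=k\ge1$ and $d_x,d_y\ge k+r$. In Assumption~\ref{ass}, let $U,\sigma,V$ be independent, with $U,V$ uniform. Then Theorem~\ref{thm:main} holds with $B$ replaced by $B(d_xd_y)^{kr/2}$, and with constants that depend on $Z$ only through $z_1,\dots,z_k$.
\end{cor}

\begin{cor}[Gradient descent]\label{cor:gd}
Let Assumption~\ref{ass} hold, let $\Delta>0$, and let $\|\theta(0)\|\le\rho_1$ almost surely. There are $C,b>0$, depending only on $Z,N,r,\rho_1$, such that the following holds with probability at least $1-\delta$. For every step size $h\le(\delta/B)^b/C$ and every $\eps\in(0,1)$, the iterates $\theta^{(i+1)}=\theta^{(i)}-h\nabla L(\theta^{(i)})$ from $\theta^{(0)}=\theta(0)$ satisfy
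\[
\|W^{(i)}-Z_r\|\le\eps\qquad\text{whenever}\quad ih\ge C(B/\delta)^b+C\log(1/\eps).
\]
\end{cor}

We close with three remarks.

\circled{1} Part (a) allows repeated singular values and targets of any rank. Letting $t\to\infty$ and then $\eps\to0$ shows that the limit of the flow is almost surely a global minimizer. For $N\ge3$, this removes from~\cite[Theorem~3.8]{E} the one-neuron layer, the spectral gap and the stable set, and it adds a time bound.

\circled{2} In part (b), the confidence $\delta$ enters only through an additive delay. The coefficient of $\log(1/\eps)$ is the deterministic one from Theorem~\ref{thm:stable}.

\circled{3} The constants in Theorem~\ref{thm:main} come from compactness. We do not determine the best exponent $a$, and we do not prove polynomial dependence on $r$, $N$ or $\rank Z$. In the special case treated in~\cite{Luo}, that paper therefore gives more information on the dimension. Unwhitened data and unbalanced initializations are not covered here.

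\appendix

\section{Proof of Lemma~\ref{lem:align}}\label{app:align}

(i) Let $\cZ^{[k]}$ act on the $k$-th exterior power by applying $\cZ$ to each factor in turn and summing. It is symmetric, with spectrum $\Lambda_k$. The eigenvalues of $\cZ$ are the $\pm z_i$ and possibly zeros, so $\max\Lambda_k=z_1+\dots+z_k$.

Put $\xi=y_1\wedge\dots\wedge y_k$. Expanding in an orthonormal basis that extends $y_1,\dots,y_k$ gives
\[
\langle\xi,\cZ^{[k]}\xi\rangle=F_k,\qquad \|\cZ^{[k]}\xi-F_k\xi\|=R_k .
\]
So the spectral measure of $\xi$ is a probability measure on $\Lambda_k$ with mean $F_k$ and variance $R_k^2$. This proves the first two claims. For the third, integrate $(x-a)(x-b)$, which is nonnegative on $\Lambda_k$.

(ii) Let $\chi_1\ge\dots\ge\chi_k$ be the eigenvalues of $H_k$. By interlacing $\chi_i\le z_i$, and $\sum_i(z_i-\chi_i)=D_k$. Since $\sum_{i\le k} s_ig_i=\langle H_k,S_k\rangle$,
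\begin{equation}\label{eq:lossid}
2\ell_k=\|H_k-S_k\|^2+\sum_{i\le k}(z_i-\chi_i)(z_i+\chi_i).
\end{equation}
Now use $z_i+\chi_i\le2z_1$.

(iii) We have $2\ell=\|W-Z_r\|^2-2\langle Z-Z_r,W\rangle$. If $z_{r+1}=0$, the first claim follows at once. Otherwise put $\gamma=z_{r+1}/z_r$. The matrix $Z_r$ is also a best rank-$r$ approximation of $Z_r+\gamma^{-1}(Z-Z_r)$, which gives $2\langle Z-Z_r,W\rangle\le\gamma\|W-Z_r\|^2$. Hence $2\ell\ge(1-\gamma)\|W-Z_r\|^2$, as claimed.

If $\ell\le z_r\Delta/8$, then $\|W-Z_r\|\le z_r/2$, so $s_r\ge z_r/2$. We also have $\|H_r\|^2\le\|U^\top ZV\|^2\le\sum_{i\le r}z_i^2$. Thus the sum in~\eqref{eq:lossid} is nonnegative, and $\|H_r-S_r\|\le\sqrt{2\ell}\le z_r/2$. It follows that $H_r\succeq0$, and then~\eqref{eq:lossid} gives $2\ell\ge z_rD_r$. \qed

\section{Proof of Lemma~\ref{lem:hess}}\label{app:hess}

From now on, $C$ and $c$ denote positive constants that may change from line to line.

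For bounded $\theta$, only a bounded set of split points matters in the definition of $w$. The Hessian is Lipschitz on bounded sets. It therefore suffices to prove $\nabla^2L(\bar\theta)\succeq-C\|\theta'\|^{N-2}I$ at a bounded $k$-split point.

Let $G=(G_1,\dots,G_N)$ be a unit direction. Expand the product at $\bar\theta+xG$ as $W+xW^{[1]}+x^2W^{[2]}+\cdots$. We have $Z-W=0\oplus E$ with $E=Z'-W_N'\cdots W_1'$. Indicating blocks by the indices $1,2$, we get
\[
\nabla^2L(\bar\theta)[G,G]=\|W^{[1]}\|^2-2\langle E,W^{[2]}_{22}\rangle .
\]
If $k=0$, then $W^{[2]}=O(\|\theta'\|^{N-2})$ and we are done. Otherwise put
\[
M_j=W_N'\cdots W_{j+1}'(G_j)_{21}\Sigma^{j-1},\qquad \widetilde M_i=\Sigma^{N-i}(G_i)_{12}W_{i-1}'\cdots W_1' .
\]
Then $W^{[1]}_{21}=M:=\sum_jM_j$ and $W^{[1]}_{12}=\widetilde M:=\sum_i\widetilde M_i$. The block $W^{[2]}_{22}$ is the sum of $M_j\Sigma^{-N}\widetilde M_i$ over $i<j$, plus terms with $N-2$ factors from $\theta'$. For $i\ge j$, the product $M_j\Sigma^{-N}\widetilde M_i$ has at least $N-1$ such factors. Therefore
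\begin{equation}\label{eq:hess}
\nabla^2L(\bar\theta)[G,G]=\|W^{[1]}\|^2-2\langle Z',M\Sigma^{-N}\widetilde M\rangle+O(\|\theta'\|^{N-2}).
\end{equation}
Finally,
\[
2|\langle Z',M\Sigma^{-N}\widetilde M\rangle|\le2\frac{z_{k+1}}{z_k}\|M\|\|\widetilde M\|\le\|M\|^2+\|\widetilde M\|^2\le\|W^{[1]}\|^2 ,
\]
which completes the proof. \qed

\section{Proof of Lemma~\ref{lem:mono}}\label{app:mono}

Extend $y_1,\dots,y_k$ to an orthonormal eigenbasis of $\cW$, using vectors $(u_j,\pm v_j)/\sqrt2$ and vectors in the kernel. For a basis vector $y$ with eigenvalue $s_y$, put $\sigma_y=|s_y|^{1/N}$. By~\eqref{eq:induced} and the symmetry of $\kappa$,
\[
y^\top\dot\cW y_i=\kappa(\sigma_i,\sigma_y)\,y^\top(\cZ-\cW)y_i\qquad(i\le k).
\]
Let $\sum'$ run over $i\le k$ and the basis vectors $y\notin\{y_1,\dots,y_k\}$. For these pairs $\sigma_y<\sigma_i$, and
\[
c_{iy}:=\frac{\kappa(\sigma_i,\sigma_y)}{s_i-s_y}\ge\frac{\kappa(\sigma_i,\sigma_y)}{\sigma_i^N+\sigma_y^N}=\frac{\sigma_i^N-\sigma_y^N}{\sigma_i^2-\sigma_y^2}\ge\sigma_i^{N-2}\ge\sigma_k^{N-2}.
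\]
Since $s_k>s_{k+1}$, the projection $\Pi_k$ is differentiable. Its derivative has only the entries $y^\top\dot\Pi_ky_i=y^\top\dot\cW y_i/(s_i-s_y)$ and their transposes. Hence
\[
\dot F_k=2{\textstyle\sum'}c_{iy}(y^\top\cZ y_i)^2\ge2\sigma_k^{N-2}R_k^2 .
\]

Next, $\ell_k$ differs from $\frac12\|\cZ-\Pi_k\cW\|^2$ by a constant. The derivative of $\Pi_k\cW$ has the entries $y_j^\top\dot\cW y_i$ in the leading $k\times k$ block, the entries $s_i\,y^\top\dot\Pi_ky_i$ in the mixed blocks, and zeros elsewhere. So
\[
-\dot\ell_k=\sum_{i,j\le k}\kappa(\sigma_i,\sigma_j)(H_k-S_k)_{ij}^2+2{\textstyle\sum'}s_ic_{iy}(y^\top\cZ y_i)^2 .
\]
Here $\kappa(\sigma_i,\sigma_j)\ge N\sigma_k^{2N-2}$, which proves~\eqref{eq:mono}.

Finally, $g_1\le z_1$. By~\eqref{eq:sing}, $x=s_1-z_1$ satisfies $\dot x\le-Nx^{3-2/N}$ while it is positive. Integrating gives~\eqref{eq:down}. \qed

\section{Proof of Theorem~\ref{thm:stable}}\label{app:stable}

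Write $z=z_r$, $D=D_r$ and $\alpha=1-2/N$. Put
\[
g=z-D,\qquad s=\min(s_r,z),\qquad \tau(t)=\int_0^ts^\alpha\,dt' .
\]
This clock $\tau$ is used only in the present appendix. The rank stays $r$, so $s>0$ and Lemma~\ref{lem:mono} applies with $k=r$ at all times.

\emph{Step 1: alignment.} No point of $\Lambda_r$ lies strictly between $\max\Lambda_r-\Delta$ and $\max\Lambda_r$. By Lemmas~\ref{lem:align}(i) and~\ref{lem:mono}, $D$ is nonincreasing and $dD/d\tau\le-2D(\Delta-D)$. Thus $\cS$ is invariant, and integration gives
\begin{equation}\label{eq:D}
D\le\frac{D(0)}p\,e^{-2\Delta\tau},\qquad \int D\,d\tau\le\int_0^{D(0)}\frac{dx}{2(\Delta-x)}=\frac12\log\frac1p .
\end{equation}

\emph{Step 2: the smallest singular value.} By Ky Fan's inequality, any $r-1$ of the $g_i$ sum to at most $z_1+\dots+z_{r-1}$. Hence $g_i\ge g\ge g_*>0$ for all $i\le r$. By~\eqref{eq:sing}, almost everywhere,
\begin{equation}\label{eq:s}
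\dot s\ge Ns^{1+\alpha}(g-s).
\end{equation}
This also holds where $s=z$, since the right side is then nonpositive. In particular, $s\ge s_*$ at all times.

\emph{Step 3: the clock.} By~\eqref{eq:s}, $\frac d{dt}\Psi(s)\le s-g$. Since $\Psi(s)\ge0$ and $g$ is nondecreasing, $\frac d{dt}(\Psi(s)/g)\le s/g-1$. We integrate, using $s\,dt\le z^{1-\alpha}d\tau$ and $z/g\le1+D/g_*$, and obtain
\[
t\le\frac{\Psi(s_*)}{g_*}+z^{-\alpha}\int_0^{\tau(t)}\Big(1+\frac D{g_*}\Big)d\tau\le T_0+z^{-\alpha}\tau(t).
\]
Therefore $\Delta\tau(t)\ge\lambda(t-T_0)$.

\emph{Step 4: the loss.} Lemmas~\ref{lem:mono} and~\ref{lem:align}(ii), together with $N\ge2$, give
\[
d\ell/d\tau\le-2s\|H_r-S_r\|^2\le-4s\ell+4zz_1D .
\]
By~\eqref{eq:s}, $s\ge z-D-\frac1N\frac d{d\tau}\log s$. Hence, for $\tau'\le\tau$,
\[
\exp\Big(-4\int_{\tau'}^{\tau}s\Big)\le p^{-2}(z/s_*)^{4/N}e^{-4z(\tau-\tau')}.
\]
Variation of constants, \eqref{eq:D} and $4z-2\Delta\ge2z$ now yield
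\begin{equation}\label{eq:lossrate}
\ell(t)\le p^{-3}(z/s_*)^{4/N}\big(\ell(0)+2z_1D(0)\big)e^{-2\lambda(t-T_0)}\qquad(t\ge0).
\end{equation}

\emph{Step 5: removing the initial loss.} By~\eqref{eq:down}, $s_1(t_1)\le2z_1$. Since all $g_i$ are positive, $\ell(t_1)\le\frac52rz_1^2$. Also $D\le z_1$. Restart the flow at $t_1$. By Steps 1 and 2, none of $p,g_*,s_*$ decreases, so $T_0$ does not increase. Moreover, $2\lambda t_1\le1$. Thus, for $t\ge t_1$, the factor $\ell(0)+2z_1D(0)$ in~\eqref{eq:lossrate} may be replaced by $\frac92e\,rz_1^2$. Lemma~\ref{lem:align}(iii) and $9e<25$ give~\eqref{eq:rate}. \qed

\section{Proof of Lemma~\ref{lem:length}}\label{app:length}

The length of an orbit on a finite time interval depends continuously on its starting point. So it suffices to treat the dense set of starting points with $\rho>0$ and $\sigma_1>\dots>\sigma_r>0$. We use the original time $t$. All constants are uniform over these trajectories.

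By analyticity, singular values collide only at isolated times. Between collisions, Lemma~\ref{lem:mono} applies to every $k\le r$. At a collision, a branch with a larger derivative lies above afterwards and below beforehand. By~\eqref{eq:sing}, it is also the branch with the larger $g_i$. So $F_k$ can only jump upward, and it is nondecreasing on $[0,\infty)$.

\emph{Step 1: rotation.} Suppose that $F_k$ lies strictly between consecutive points $a<b$ of $\Lambda_k$. Then
\[
\sigma_k^{N-2}R_k\le\frac{\dot F_k}{2R_k}\le\frac{\dot F_k}{2\sqrt{(b-F_k)(F_k-a)}} .
\]
At almost every time with $F_k\in\Lambda_k$ we have $\dot F_k=0$, hence $R_k=0$. Therefore
\begin{equation}\label{eq:rot}
\int_0^\infty\sigma_k^{N-2}R_k\,dt\le\frac\pi2|\Lambda_k| .
\end{equation}

By~\eqref{eq:induced},
\[
\|\dot\theta\|^2=\langle Z-W,\dot W\rangle=\sum_{i,j}\kappa(\sigma_i,\sigma_j)\big(u_i^\top(Z-W)v_j\big)^2 .
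\]
The diagonal terms sum to $N\|\dot\sigma\|^2$. The off-diagonal terms with $\min(i,j)=k$ sum to at most $2N\sigma_k^{2N-2}R_k^2$, because the vectors $(u_j,0)$ and $(0,v_j)$ with $j>k$ are orthonormal and lie in $\ker\Pi_k$. Since $\rho^2=N\|\sigma\|^2$ and $\|\dot\theta\|^2=\dot\rho^2+\rho^2\|\dot\omega\|^2$, it follows that
\[
\|\dot\omega\|\le\Big\|\frac d{dt}\frac{\sigma}{\|\sigma\|}\Big\|+\sqrt2\sum_{k\le r}\sigma_k^{N-2}R_k .
\]
It remains to bound the total variation of each $\sigma_k$ and of each ratio $\sigma_k/\sigma_1$.

\emph{Step 2: singular values.} We use an elementary observation. Let $x$ be locally Lipschitz with values in an interval of length $l$. Suppose that $\dot x=\varphi(t)P(x)+e(t)$, where $\varphi\ge0$ and $P$ is continuous. Then $|\dot x|\le\operatorname{sign}(P(x))\dot x+2|e|$, so a change of variables gives
\begin{equation}\label{eq:bv}
\int|\dot x|\,dt\le l+2\int|e|\,dt .
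\end{equation}

Let $\hat F_k$ be the point of $\Lambda_k$ nearest to $F_k$, with ties broken downward. Put $\hat F_0=R_0=0$ and $\hat g_k=\hat F_k-\hat F_{k-1}$. The $\hat g_k$ take values in a fixed finite set. By monotonicity, $[0,\infty)$ splits into boundedly many intervals on which they are all constant. We work on one such interval.

By Lemma~\ref{lem:align}(i), $|g_k-\hat g_k|\le R_k+R_{k-1}$. So~\eqref{eq:sing}, \eqref{eq:rot} and the ordering of the $\sigma_k$ give
\[
\frac d{dt}\log\sigma_k=b_k+e_k,\qquad b_k:=\sigma_k^{N-2}(\hat g_k-\sigma_k^N),\qquad\int|e_k|\,dt\le C .
\]
Applying~\eqref{eq:bv} to $\sigma_k$, we get
\begin{equation}\label{eq:bv2}
\int|\dot\sigma_k|\,dt\le C,\qquad\text{and hence}\qquad\int\sigma_k|b_k|\,dt\le C .
\end{equation}

\emph{Step 3: ratios.} The ratio $x=\sigma_k/\sigma_1\in(0,1]$ satisfies
\[
\dot x=\sigma_1^{N-2}x(\hat g_kx^{N-2}-\hat g_1)+\sigma_1^{2N-2}x(1-x^{2N-2})+x(e_k-e_1).
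\]
The last term has bounded $L^1$ norm. We distinguish three cases.

Suppose that $\hat g_1\ne0$. At times when $\sigma_1^N>|\hat g_1|/2$, we have $|\dot x|\le C(|\dot\sigma_1|+|\dot\sigma_k|)$. At all other times, the second term is at most $C\sigma_1|b_1|$. Apply~\eqref{eq:bv} with $\varphi=0$ at times of the first kind and $\varphi=\sigma_1^{N-2}$ at the others. By~\eqref{eq:bv2}, the variation of $x$ is bounded.

Suppose that $\hat g_1=0$ and $\hat g_k\ge0$. The first two terms are nonnegative. So the negative part of $\dot x$ has bounded integral, which suffices because $0<x\le1$.

Suppose that $\hat g_1=0$ and $\hat g_k<0$. The sum of the first two terms can be positive only if $x^{N-2}<\sigma_1^N/|\hat g_k|$, which implies $x\le C\sigma_1$. That sum is then at most $C\sigma_1^{2N-1}=C\sigma_1|b_1|$. So the positive part of $\dot x$ has bounded integral, which again suffices. \qed

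\section{Proof of Lemma~\ref{lem:shadow}}\label{app:shadow}

Put $x=\|\theta-\bar\theta\|$. While $x\le1$, Lemma~\ref{lem:hess} on the segment between the two points and the Lipschitz property of $w$ give, almost everywhere,
\[
\dot x\le C\big(w(\bar\theta)+x\big)x+e^{-K\beta}.
\]
While $x\le e^{-\beta}$ and $t\le T$, we have $\int_0^t(w(\bar\theta)+x)\le\beta+1$. Gr\"onwall's inequality then gives
\[
x\le(1+T)e^{-K\beta}e^{C(\beta+1)}\le e^{(2C+1-K)\beta}.
\]
With $K=2C+3$, the function $x$ cannot reach $e^{-\beta}$ on $[0,T]$. \qed

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

\subsection{Two tools}

If $A$ is a semialgebraic set of dimension at most $n$, then there is a constant $C_A$ such that
\begin{equation}\label{eq:yc}
\cN(A\cap\mathbb B,\eta)\le C_A(\zeta/\eta)^n\qquad\text{for every ball $\mathbb B$ of radius $\zeta\ge\eta$},
\end{equation}
see~\cite[Corollary~5.7]{YC}. Thus only large $\beta$ matter for thinness. Moreover, it suffices to cover each $E_\beta$ by at most $Ce^{-c\beta}\zeta^{-n}$ balls of a single radius $\zeta=\zeta_\beta\ge e^{-C\beta}$.

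The second tool is the standard cone estimate. Let a smooth vector field $\cF$ have a zero at which its derivative $A$ is symmetric. Let $P$ be the spectral projection of $A$ for the eigenvalues that are at least $a$, and let the other eigenvalues be at most $a'<a$. Fix $\gamma\in(0,1)$, and let $\eps_1>0$ be small in terms of $a-a'$ and $\gamma$. Consider two orbits in a ball on which $\|D\cF-A\|_{\rm op}\le\eps_1$. Their difference $q$ satisfies
\begin{equation}\label{eq:cone}
\|Pq(0)\|\ge\gamma\|q(0)\|\quad\Longrightarrow\quad\|Pq(\tau)\|\ge e^{(a-\eps_1/\gamma)\tau}\|Pq(0)\| .
\end{equation}
Indeed, $\|dq/d\tau-Aq\|\le\eps_1\|q\|$. Where $\|Pq\|=\gamma\|q\|>0$, the derivative of $\log(\|Pq\|/\|(I-P)q\|)$ is at least
\[
a-a'-\eps_1/\gamma-\eps_1/\sqrt{1-\gamma^2}>0 .
\]
So the cone $\|Pq\|\ge\gamma\|q\|$ is invariant, and inside it $\frac d{d\tau}\log\|Pq\|\ge a-\eps_1/\gamma$.

\subsection{Classification of points}

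Fix $x_*\in\cX$, with coordinates $(\rho_*,\omega_*)$. If $x_*$ is not an equilibrium, then orbits leave a small neighborhood of it in bounded time, and $E_\beta(\cU)$ is empty for large $\beta$.

Let $x_*$ be an equilibrium. If $\rho_*>0$, we work in the coordinate $\theta$, and the derivative of the field is $A=-\rho_*^{2-N}\nabla^2L(\theta_*)$. If $\rho_*=0$, we work in the coordinate $x$. By~\eqref{eq:blow}, $A$ is then the direct sum of the radial eigenvalue $Nf_1(\omega_*)$ and the spherical Hessian of $f_1$. In both cases $A$ is symmetric.

By a \emph{rotation} $e^{\phi\xi}$ we mean the map $(W_1,W_N)\mapsto(W_1e^{-\phi\xi_x},e^{\phi\xi_y}W_N)$, where $\xi_x,\xi_y$ are skew-symmetric. Rotations are linear isometries that preserve $\cB_0$, $\cX$ and $f_2$. Call $x_*$ \emph{rotationally unstable} if $f_1(e^{\phi\xi}\omega_*)$ has a positive second derivative at $\phi=0$ for some $\xi$. Since we are at a critical point, the velocity $\mathsf v$ of this rotation then satisfies $\langle A\mathsf v,\mathsf v\rangle>0$.

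\emph{Equilibria with $\rho_*=0$.} If $f_1(\omega_*)>0$, then $\frac d{d\tau}\log\rho\ge c$ nearby. So $E_\beta(\cU)\subset\{\rho\le Ce^{-c\beta}\}$. This family is thin, because the unit sphere of $\cB$ has dimension at most $n-1$.

Suppose that $f_1(\omega_*)\le0$. The first and last layers of the equation $\nabla f_1(\omega_*)=Nf_1(\omega_*)\omega_*$ show that, for the singular triples of $\omega_*$ with $\sigma_i>0$,
\[
Zv_i=g_iu_i,\qquad Z^\top u_i=g_iv_i,\qquad g_i\sigma_i^{N-2}=Nf_1(\omega_*).
\]
If $f_1(\omega_*)=0$, then all these $u_i,v_i$ are orthogonal to a leading singular pair of $Z$. Rotating $(u_1,v_1)$ toward that pair gives $f_1=s_1z_1\sin^2\phi$.

If $f_1(\omega_*)<0$, then the sign condition in $\cB$ excludes $d_x=d_y=1$. By symmetry, assume that $d_y\ge2$. Rotate the output space in the plane of $u_1,u_2$, where $u_2$ is any unit vector orthogonal to $u_1$ if $s_2=0$. The second derivative of $f_1$ is $-s_1g_1-s_2g_2>0$, with the last term absent if $s_2=0$. In both cases $x_*$ is rotationally unstable.

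\emph{Equilibria with $\rho_*>0$.} Let $W_*$ have rank $k\ge1$. By~\eqref{eq:induced}, $Zv_i=s_iu_i$ and $Z^\top u_i=s_iv_i$ for $i\le k$. Suppose that $Z-W_*$ has a singular value $z>s_k$. Rotating $(u_k,v_k)$ toward the corresponding singular pair increases $f_1(\theta_*)$ by $s_k(z-s_k)\sin^2\phi$, so $x_*$ is rotationally unstable.

Otherwise $s_i=z_i$ for $i\le k$. If $k=\min(r,\rank Z)$, then $\theta_*$ is a global minimizer and $J_\eps=0$ nearby. If $k<\min(r,\rank Z)$, then $\theta_*$ is $k$-split with remainder zero.

It remains to treat rotationally unstable points and split saddles.

\subsection{Rotationally unstable points}

Let $P$ be the spectral projection for the positive eigenvalues of $A$, and let $a$ be the smallest of them. Then $P\mathsf v\ne0$. Put $\gamma=\|P\mathsf v\|/(3\|\mathsf v\|)$. Take $\cU$ so small that~\eqref{eq:cone} holds with $\eps_1\le a\gamma/2$. Let $E$ be the set of points whose orbits stay in $\cU$ for time $\beta$.

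Choose $c_0,\phi_0>0$ and $\cU$ small enough that the following holds. If $x,x'\in\cU$, $0<\phi\le\phi_0$ and $\|x'-e^{\phi\xi}x\|\le c_0\phi$, then $q=x'-x$ satisfies $\|q/\phi-\mathsf v\|\le\gamma\|\mathsf v\|$. In that case
\[
\|Pq\|\ge2\gamma\|\mathsf v\|\phi\ge\gamma\|q\| .
\]
If moreover $x,x'\in E$, then~\eqref{eq:cone} forces $\phi\le C_1e^{-a\beta/2}$, because $\cU$ is bounded.

Put $\zeta=2C_1e^{-a\beta/2}$. The sets $e^{j\zeta\xi}E$, for integers $0\le j\le\phi_0/\zeta$, are then isometric copies of $E$ at mutual distance at least $c_0\zeta$. They all lie in $\cX$, or all in $\cB_0$. For $\eta<c_0\zeta/2$, no ball of radius $\eta$ meets two of them. So~\eqref{eq:yc} gives $(\phi_0/\zeta)\,\cN(E,\eta)\le C\eta^{-n}$. Since $E_\beta(\cU)\subset E$, the family is thin.

\subsection{Split saddles}

Choose bases in which $Z=\Sigma^N\oplus Z'$ and every layer of $\theta_*$ equals $\Sigma\oplus0$. We write $\Sigma\oplus\theta'$ for the split point with remainder $\theta'$. The symbols $\cB',\cB_0',n',w',J'$ refer to the deflated problem, which has $Z'\ne0$ and width $r-k$ with $1\le r-k<r$.

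\emph{Step 1: dimensions.} Let $\Gamma$ be the compact group of tuples $(O_0,\dots,O_N)$ of orthogonal matrices with $O_NZO_0^\top=Z$. It acts by $W_j\mapsto O_jW_jO_{j-1}^\top$, and it preserves $\cB$, $L$, $w$ and the flow.

Let $\mathcal A$ be the set of best rank-$k$ approximations of $Z$. These are exactly its truncated SVDs. By~\eqref{eq:svd}, the orbit $\cC=\Gamma\theta_*$ therefore consists of all balanced points with product in $\mathcal A$. The product map $\cC\to\mathcal A$ is an equivariant map of homogeneous spaces, hence a submersion. Its fibers are given by a choice of an orthonormal $k$-frame in each hidden layer. Thus
\[
\dim\cC=\dim\mathcal A+(N-1)\big(rk-k(k+1)/2\big).
\]

Let $\mathsf H=\nabla^2L(\theta_*)$. By~\eqref{eq:hess} with $\theta'=0$, the form $\mathsf H[G,G]$ is nonnegative and depends only on $W^{[1]}$. Since $W^{[1]}_{22}=0$, the matrix $W^{[1]}$ ranges in a space of dimension at most $k(d_x+d_y-k)$. The form vanishes for $G$ tangent to $\cC$, and the corresponding $W^{[1]}$ fill the tangent space of $\mathcal A$. Hence $\rank\mathsf H\le k(d_x+d_y-k)-\dim\mathcal A$. Comparing with the formulas for $n$ and $n'$ gives
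\begin{equation}\label{eq:dim}
\rank\mathsf H+\dim\cC+n'\le n .
\end{equation}

\emph{Step 2: attraction to split points.} On a compact neighborhood $\cC_0$ of $\theta_*$ in $\cC$, choose a smooth section $\psi\mapsto O(\psi)\in\Gamma$ with $O(\psi)\theta_*=\psi$. The map
\[
\Xi(\psi,\theta'):=O(\psi)(\Sigma\oplus\theta')
\]
is Lipschitz on $\cC_0\times\cB_0'$.

Let $\cU_0$ be the intersection of $\cB$ with a small closed ball about $\theta_*$. On $\cU_0$ we have $s_k>s_{k+1}$, the number $s_k$ is bounded below, $D_k$ is small, and the clocks $t$ and $\tau$ are comparable. Lemmas~\ref{lem:align} and~\ref{lem:mono} give
\[
\dot D_k\le-cD_k,\qquad \dot\ell_k\le-c(\ell_k-z_1D_k)\qquad\text{on }\cU_0 .
\]
So $\ell_k\le Ce^{-c\beta}$ after an orbit has stayed in $\cU_0$ for $\tau$-time $\beta$.

The function $\ell_k$ is continuous and semialgebraic on the compact semialgebraic set $\cU_0$. By the \L ojasiewicz inequality~\cite[Corollary~2.6.7]{BCR}, the distance to its zero set in $\cU_0$ is at most $C\ell_k^{\vartheta}$ for some $\vartheta>0$.

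At a zero of $\ell_k$, the first $k$ terms of~\eqref{eq:svd} form a point $\psi\in\cC_0$. So the zero equals $O(\psi)(\Sigma\oplus\theta')$ with $\theta'$ small and balanced. In the square case, $\det(Z^\top W)=\det(\Sigma)^{2N}\det(Z'^\top W')$, so the sign condition passes to $\theta'$. Hence $\theta'\in\cB_0'$ in all cases.

We conclude that there is $c_1>0$ with the following property. For large $\beta$, an orbit that stays in $\cU_0$ for time $\beta$ ends within distance
\[
\eta:=e^{-c_1\beta}
\]
of a point $\Xi(\psi,\theta')$ with $(\psi,\theta')\in\cC_0\times\cB_0'$.

\emph{Step 3: the induction hypothesis.} The trajectory from $\Xi(\psi,\theta')$ is $\Xi(\psi,\theta'(t))$, and its excess loss is that of $\theta'(t)$. A $j$-split point of the deflated problem gives a $(k+j)$-split point of the original one. So $w(\Xi(\psi,\theta'))\le w'(\theta')$, and
\[
J_{\eps/2}(\Xi(\psi,\theta'))\le J'_{\eps/2}(\theta').
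\]

Put $\beta'=c_2\beta$, with $0<c_2\le1/2$ so small that $\eta\le e^{-K\beta'}$ and $\eta\le e^{-C'\beta'}$. Here $K$ is from Lemma~\ref{lem:shadow}, and $C',c'$ are the thinness constants of the family $\{J'_{\eps/2}>\beta\}$. Suppose that $J'_{\eps/2}(\theta')\le\beta'$ and that $\beta$ is large. By Lemma~\ref{lem:shadow} and the Lipschitz bounds on $\ell$ and $w$, every point within $\eta$ of $\Xi(\psi,\theta')$ has $J_\eps\le\beta'+1\le\beta$.

Hence, for every $\cU\subset\cU_0$, the set $\Phi_\beta E_\beta(\cU)$ lies within $\eta$ of $\Xi(\cC_0\times\{J'_{\eps/2}>\beta'\})$. It is therefore covered by at most
\begin{equation}\label{eq:count}
C\eta^{-\dim\cC-n'}e^{-c'c_2\beta}
\end{equation}
balls of radius $C\eta$. The constants $c'$ and $c_2$ do not depend on $\cU$.

\emph{Step 4: pulling back.} Let $P$ be the projection onto $\ker\mathsf H$. Choose $\cU\subset\cU_0$ so small that~\eqref{eq:cone} holds with $a=0$, $\gamma=1/2$, and some $\eps_1\le c'c_2/(4n)$. Partition $(I-P)\cU$ into at most $C\eta^{-\rank\mathsf H}$ cells of diameter at most $\eta$.

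Take two points of $E_\beta(\cU)$ whose projections lie in the same cell, and whose images under $\Phi_\beta$ lie in the same ball from~\eqref{eq:count}. Let $q$ be their difference. If $\|Pq\|<\|q\|/2$, then $\|q\|\le2\eta$. Otherwise~\eqref{eq:cone} gives $\|q\|\le2\|Pq\|\le C\eta e^{2\eps_1\beta}$.

By~\eqref{eq:dim} and~\eqref{eq:count}, $E_\beta(\cU)$ is thus covered by balls of radius $\zeta=C\eta e^{2\eps_1\beta}$ whose number is at most
\[
C\eta^{-n}e^{-c'c_2\beta}\le C\zeta^{-n}e^{-c'c_2\beta/2}.
\]
By the remark after~\eqref{eq:yc}, the family is thin. This proves Lemma~\ref{lem:local}. \qed

\section{Proof of Proposition~\ref{prop:thin}}\label{app:thin}

We use induction on $r$, so Lemma~\ref{lem:local} is available. For $r=1$ its hypothesis is empty.

Cover $\cX$ by finitely many neighborhoods from that lemma, and let $E_\beta$ be the union of their sets $E_\beta(\cU)$. This family is thin, say with constants $C,c$. The cover has a positive Lebesgue number. By Lemma~\ref{lem:length}, there is therefore an integer $M$ such that the time axis of every orbit splits into at most $M$ intervals, on each of which the orbit stays in one of the neighborhoods.

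Let $\Lambda$ be a Lipschitz constant of the vector field on $\cX$. Then $\|\Phi_\tau x-\Phi_\tau x'\|\ge e^{-\Lambda\tau}\|x-x'\|$, so for $E\subset\cX$,
\begin{equation}\label{eq:pull}
\cN(\cX\cap\Phi_\tau^{-1}E,\eta)\le\cN(E,\eta e^{-\Lambda\tau}/2).
\end{equation}
Fix $K_1\ge2$ with $cK_1\ge5n\Lambda+2$, and put $\beta_j=K_1^j\beta$. Define a subset of $\cX$ by
\[
\mathcal E_\beta:=\{\rho<e^{-\beta}\}\ \cup\ \bigcup_{j=1}^M\ \bigcup_{\substack{i\in\mathbb Z\\0\le i\le5\beta_{j-1}}}\Phi_i^{-1}E_{\beta_j}.
\]
The first set forms a thin family. For $\eta\le e^{-C\beta_M}$, the $j$-th inner union contributes to $\eta^n\cN(\mathcal E_\beta,\eta)$ at most a constant times
\[
\beta_{j-1}\,e^{(5n\Lambda-cK_1)\beta_{j-1}}\le e^{-\beta},
\]
by~\eqref{eq:pull}. So $(\mathcal E_\beta)$ is thin.

Let $x\notin\mathcal E_\beta$. Let $j$ be the first index such that the $j$-th interval of its orbit has length at least $\beta_j+1$. It exists because the last interval is infinite. This interval starts no later than $\sum_{1\le l<j}(\beta_l+1)\le4\beta_{j-1}$. So it contains $[i,i+\beta_j]$ for some integer $0\le i\le5\beta_{j-1}$. Since $\Phi_ix\notin E_{\beta_j}$,
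\[
J_\eps(\Phi_{\tau_*}x)\le\beta_j,\qquad\text{where }\tau_*:=i+\beta_j\le C\beta .
\]

Let $t_*$ be the original time that corresponds to $\tau_*$. By~\eqref{eq:blow}, $\frac d{d\tau}\log\rho$ is bounded, so $\rho\ge e^{-C\beta}$ on $[0,\tau_*]$. Hence
\[
t_*=\int_0^{\tau_*}\rho^{2-N}d\tau\le e^{C\beta},\qquad \int_0^{t_*}w\,dt\le\int_0^{t_*}\rho^{N-2}dt=\tau_* .
\]
The definition of the cost gives, for every $t\ge0$,
\begin{equation}\label{eq:subadd}
J_\eps(\theta(0))\le\log(1+t)+\int_0^tw\,dt'+J_\eps(\theta(t)).
\end{equation}
So $J_\eps(x)\le C_2\beta$ for a constant $C_2$. That is, $\{J_\eps>C_2\beta\}\subset\mathcal E_\beta$. Rescaling $\beta$ and applying the Lipschitz map $\cX\to\cB_0$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

If $Z=0$, then~\eqref{eq:down} bounds $T_\eps$ by a constant, and (a) follows. Let $Z\ne0$. We prove the stronger estimate
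\begin{equation}\label{eq:Jtail}
\mathbb P\big(J_\eps(\theta(0))>\beta\big)\le CBe^{-a\beta}\qquad(\beta\ge0).
\end{equation}
Part (a) follows from it, since $\ell(\theta(t))>\eps$ implies $J_\eps>\log(1+t)$.

\emph{Step 1: large initializations.} Let $\rho_1\ge1$, and consider trajectories in $\cB$ with $\|\theta(0)\|\le\rho_1$. By~\eqref{eq:down},
\[
\|\theta(t)\|^{2N-2}\le C+C/(t+\rho_1^{2-2N}).
\]
Also $\|\nabla^2L(\theta)\|\le C(1+\|\theta\|^{2N-2})$ everywhere. By Gr\"onwall's inequality, the time-one map shrinks distances between these initializations by a factor of at most $(2\rho_1)^C$. It takes values in $\cB_0$.

Moreover, $\int_0^1w\,dt\le C\int_0^1t^{-(N-2)/(2N-2)}dt\le C$. So $J_\eps(\theta(0))\le C+J_\eps(\theta(1))$ by~\eqref{eq:subadd}. Proposition~\ref{prop:thin} now gives, for all sufficiently small $\eta$,
\begin{equation}\label{eq:cover}
\cN\big(\{\theta\in\cB:\|\theta\|\le\rho_1,\ J_\eps>\beta\},\eta\big)\le C\rho_1^Ce^{-c\beta}\eta^{-n}.
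\end{equation}

\emph{Step 2: from covers to measure.} The cost does not depend on the hidden frames $Q_1,\dots,Q_{N-1}$ in~\eqref{eq:svd}. Equip them with the uniform probability measure. The parameters $(Q_0,\dots,Q_N,\sigma)$ then range over a manifold of dimension $n$.

Let $0<\nu\le1$. Call $\sigma$ separated if the numbers $0,\sigma_1,\dots,\sigma_r$ differ pairwise by at least $\nu$. The non-separated parameters with $\|\theta\|\le\rho_1$ have measure at most $C\rho_1^r\nu$.

Suppose that two separated parameters give points $\theta$ within $2\eta$ of each other, where $\eta\le\nu/10$. By the Weyl and Davis--Kahan perturbation bounds, they agree to within $C\eta/\nu$, up to a permutation and changes of sign of columns. So the separated part of the preimage of a ball of radius $\eta$ has measure at most $C(\eta/\nu)^n$.

The set in~\eqref{eq:cover} therefore has $\mu$-measure at most $C\rho_1^C(\nu+\nu^{-n}e^{-c\beta})$. Take $\nu=e^{-c\beta/(n+1)}$. By Assumption~\ref{ass} and Markov's inequality,
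\[
\mathbb P(J_\eps>\beta)\le CB\rho_1^Ce^{-c\beta/(n+1)}+CB/\rho_1 .
\]
Choosing $\rho_1=e^{a\beta}$ with $a>0$ small proves~\eqref{eq:Jtail}.

\emph{Step 3: part (b).} Apply (a) with $\eps_0=z_r\Delta/8$. With probability at least $1-\delta$, we have $\ell\le\eps_0$ at time $(CB/\delta)^{1/a}$. By Lemma~\ref{lem:align}(iii), the flow is then in $\cS$, with $p\ge3/4$, $g_*\ge3z_r/4$ and $s_*\ge z_r/2$. Restart it there. The prefactor in~\eqref{eq:rate} and the times $T_0,t_1$ are bounded in terms of $N,r,z_1,z_r,\Delta$. So Theorem~\ref{thm:stable} gives (b) with $b=1/a$. \qed

\section{Proofs of Corollaries~\ref{cor:dim} and~\ref{cor:gd}}\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:dim}}

Take $Z$ diagonal. Let $U_1,V_1\in\R^{k\times r}$ be the first $k$ rows of the initial frames. The remaining rows of $U$ have the form $O(I-U_1^\top U_1)^{1/2}$, where $O$ has $r$ orthonormal columns, and similarly for $V$. The isometries $I_k\oplus O$ identify the flow with a flow in dimensions $d_x=d_y=k+r$ that has the same $(U_1,\sigma,V_1)$. The excess loss and the error $\|W-Z_r\|$ are unchanged, and they depend only on this triple.

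For a uniform frame in $\R^d$ with $d\ge k+r$, the block $U_1$ has a density proportional to
\[
\det(I-U_1^\top U_1)^{(d-k-r-1)/2}
\]
on $\{\|U_1\|_{\rm op}<1\}$, see~\cite[Chapter~7]{Eaton}. Its density relative to the case $d=k+r$ is therefore $\varphi/\mathbb E\varphi$, where $\varphi=\det(I-U_1^\top U_1)^{(d-k-r)/2}\le1$ and the expectation is taken in dimension $k+r$.

On the event $\|U_1\|^2\le1/(2d)$ we have $\varphi\ge3/4$, and this event has probability at least $cd^{-kr/2}$. So the relative density is at most $Cd^{kr/2}$. Weight the uniform frames in dimension $k+r$ by these relative densities. Assumption~\ref{ass} then holds there with $CB(d_xd_y)^{kr/2}$ in place of $B$, and Theorem~\ref{thm:main} applies. \qed

\subsection{Proof of Corollary~\ref{cor:gd}}

We may assume that $\rho_1\ge\rho_0$, so the flow stays in the ball of radius $\rho_1$. Consider any $\theta$, not necessarily balanced, with $\|\theta\|\le\rho_1+3$ and $\ell\le z_r\Delta/8$. We have
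\[
W^\top(Z-W)=-W_1^\top\nabla_{W_1}L,\qquad (Z-W)W^\top=-(\nabla_{W_N}L)W_N^\top .
\]
Since $s_r\ge z_r/2$ by Lemma~\ref{lem:align}(iii), it follows that
\[
\|H_r-S_r\|^2+R_r^2=\tfrac12\|U^\top(Z-W)\|^2+\tfrac12\|(Z-W)V\|^2\le C\|\nabla L\|^2 .
\]
Lemma~\ref{lem:align} also gives $R_r^2\ge\frac34\Delta D_r$. By part (ii) of that lemma, $\|\nabla L\|^2\ge c_3\ell$ for some $c_3>0$.

For $h\le1/C$, a gradient step from such a point decreases $\ell$ by at least $\frac h2\|\nabla L\|^2$. So it multiplies $\ell$ by at most $1-c_3h/2$, and its length is at most $4/\sqrt{c_3}$ times the decrease of $\sqrt\ell$. Put $\eps_0=\min(z_r\Delta/8,c_3/16)$. Once an iterate has $\|\theta\|\le\rho_1+2$ and $\ell\le\eps_0$, all later steps have total length at most $1$, and $\ell$ decays geometrically.

It remains to reach such an iterate. By~\eqref{eq:Jtail}, with probability at least $1-\delta$,
\[
J_{\eps_0/2}(\theta(0))\le\beta:=C\log(2B/\delta).
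\]
The polygon through the iterates, with $\theta^{(i)}$ at time $ih$, satisfies $\|\dot\theta+\nabla L(\theta)\|\le Ch$ while it is within distance $1$ of the flow. If $Ch\le e^{-K\beta}$, then Lemma~\ref{lem:shadow} keeps it within $e^{-\beta}$ of the flow up to time $T_{\eps_0/2}\le e^\beta$.

The last iterate up to that time has norm at most $\rho_1+1$ and excess loss at most $\eps_0/2+C(e^{-\beta}+h)$. This is at most $\eps_0$ if the constant in $\beta$ is large enough. Lemma~\ref{lem:align}(iii) converts the subsequent decay of $\ell$ into the stated bound on $\|W^{(i)}-Z_r\|$. \qed

\end{document}
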